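# Anchored Bundle Methods and the Cost of Global and Local Minimization of Regularized Lipschitz Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems require minimizing $\frac{\lambda}{2}\|w\|^2+R(w)$, where the risk $R$ is $G$-Lipschitz but neither smooth nor convex. Bundle methods aim at local solutions of such problems, which are presumed far cheaper than global ones. We examine this presumption in the black-box model. Suppose that $R$ is Lipschitz for a seminorm $p$ unknown to the solver, and let $\Psi=-\ln \mathbb E\exp(-p(g)^2/\lambda\varepsilon)$ with $g$ standard Gaussian. We give a randomized bundle method that finds a **global** $\varepsilon$-minimizer with $\tilde O(G^2/\lambda\varepsilon)\,e^{O(\Psi)}$ value and gradient queries, which may be placed anywhere in the space.

The order of the exponent is optimal **for every seminorm**. If $p$ has an unknown orientation in a space of high enough dimension and $\varepsilon$ is small enough, then $\frac13e^{\Psi/37}-1$ queries are needed even to find a point that is $\varepsilon$-optimal within distance $3\sqrt{\varepsilon/\lambda}$. Local and global minimization thus have polynomially related worst-case costs. For ellipsoidal seminorms we also bound from below the cost of merely approaching an approximately stationary point. Its exponent has the same order when the squared axes decay exponentially or as a summable power law.

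**Keywords:** optimization, non-convex, non-smooth, bundle method, regularized risk, oracle complexity

## 1. Introduction

Training a model often comes down to the problem

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w). \tag{1}$$

When $R$ is convex and $G$-Lipschitz, regularized bundle methods solve it to accuracy $\varepsilon$ in $O(G^2/\lambda\varepsilon)$ iterations (Teo et al., 2010). They only use values and subgradients of $R$, so one solver serves every model.

Transductive SVMs, latent variable models and neural networks have non-convex risks. Do and Artières (2012) extended the regularized bundle method to this case. They proved that its internal gap still closes at the convex rate. Convergence to stationary points required an additional hypothesis and came without a rate. Their work leaves a basic question open: once convexity is dropped, what can a generic solver guarantee for (1), and at what cost?

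We distinguish three goals. Throughout, $w^*$ is a global minimizer, $f^*=f(w^*)$, and

$$\kappa=\frac{G^2}{\lambda\varepsilon},\qquad \rho=\sqrt{\varepsilon/\lambda},\qquad s=\sqrt{\lambda\varepsilon}.$$

The numbers $\rho$ and $s$ are the length and the slope that the regularizer associates with accuracy $\varepsilon$. A point $w$ is

- a *global $\varepsilon$-solution* if $f(w)\le f^*+\varepsilon$;
- a *local $\varepsilon$-solution* if $f(w)\le f(w')+\varepsilon$ whenever $\|w'-w\|\le3\rho$;
- *nearly stationary* if $f$ has a Clarke subgradient of norm at most $s$ at some point within distance $\rho$ of $w$.

Each property implies the next. For the second implication, minimize $f(w')+s\|w'-w\|$ over $\|w'-w\|\le 3\rho$. A minimizer lies within $\varepsilon/s=\rho$ of $w$, so it is interior, and its optimality condition gives the subgradient.

A Euclidean Lipschitz constant describes a learning risk poorly, since the risk hardly changes along directions in which the data hardly vary. We therefore assume $|R(w)-R(w')|\le p(w-w')$ for a seminorm $p$, and define

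$$\Psi_p(x)=-\ln\mathbb E\exp\big(-p(g)^2/x\big),\qquad g\sim N(0,I). \tag{2}$$

A generic solver does not know $p$. Our results are as follows.

1. **Global minimization.** One bundle method, given $\lambda$, $G$ and $\varepsilon$ but nothing about $p$, finds a global $\varepsilon$-solution with high probability in $\tilde O(\kappa)\,e^{O(\Psi_p(\lambda\varepsilon))}$ oracle calls (Theorem 2). The dimension enters only through $\Psi_p$.

2. **Optimality in every geometry.** Fix any seminorm $p$ on $\mathbb R^k$ whose maximum on the unit sphere is at least $\sqrt{18\lambda\varepsilon}$. Place it in an unknown orientation in dimension $D\ge(k+2)^2$. The logarithms of the global and of the local complexity are then both of order $\Psi_p(\lambda\varepsilon)$, up to an additive constant (Theorem 3).

3. **Stationarity.** Let $p$ be ellipsoidal with axes $\mu_1\ge\mu_2\ge\cdots$, and let $\mu_{k+1}\ge1600s$ for some $k\ge2$. A nearly stationary point costs at least $\frac1{96}\prod_{i=2}^k\mu_i/(400s)$ calls, even when $p$ is known (Theorem 4). For the usual spectra, the exponent has the same order as for global minimization.

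4. **Limited memory.** Given $W$ with $W^2\ge\mathbb E\,p(g)^2$, a variant that stores two cutting planes runs for $O(\kappa)$ iterations and returns a global $\varepsilon$-solution with probability at least $\frac14e^{-256W^2/\lambda\varepsilon}$ (Theorem 1). A convex part of the risk with its own oracle does not count in $W$.

Section 2 reviews earlier work. Section 3 presents the algorithms, and Section 4 proves the upper and lower bounds. Section 5 evaluates them on learning problems.

## 2. Background on Bundle Methods and Non-Convex Complexity

### 2.1 Bundle Methods for a Convex Risk

A regularized bundle method replaces $R$ by a maximum of affine functions, called cutting planes, and keeps the quadratic term exact. The minimizer of this model is the next iterate. Old planes may be merged into one convex combination (Kiwiel, 1983). Do and Artières (2012) showed that this aggregated plane and the newest plane suffice for the rate $O(\kappa)$.

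### 2.2 Local Guarantees for a Non-Convex Risk

A tangent plane of a non-convex risk may pass above the graph. Do and Artières impose two conditions on a new plane (their Equations 15 and 16). It must be low enough at the best point seen so far, and high enough at the current iterate. The second condition makes the gap shrink. The first protects only the best point, so the model may cut off the global minimizer.

Later theory concentrated on Goldstein stationarity, which asks for a short convex combination of nearby gradients and is weaker than our three goals. Randomized methods reach it at a polynomial, dimension-free rate (J. Zhang et al., 2020; Davis et al., 2022; Cutkosky et al., 2023). This rate is optimal among zero-respecting methods (Kornowski, 2026), and deterministic methods may need exponentially many queries in $D$ (Ding and Yuan, 2026). For near stationarity, Kornowski and Shamir (2022) proved a randomized lower bound $e^{\Omega(D)}$ at constant accuracy.

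### 2.3 Global Guarantees

Global minimization of Lipschitz functions costs exponentially many queries in $D$ (Nemirovski and Yudin, 1983). Several lines of work exploit additional structure.

- Munos (2011) adapts to an unknown semi-metric, given a hierarchical partition that fits it.
- Random embeddings handle functions that depend on a hidden subspace of low dimension (Wang et al., 2016).
- Y. Zhang et al. (2015) minimize Lipschitz losses of linear predictors on the unit ball in time exponential in $\varepsilon^{-2}\ln(1/\varepsilon)$, using the data explicitly. They also show that a random vector of large norm has a fair chance of having nearly optimal risk. Such a vector is useless in (1), because of its norm.
- Muzellec et al. (2020) give dimension-free bounds for Langevin dynamics on regularized problems. They assume a smooth risk and a known kernel with eigenvalues of order $i^{-2}$.

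The size of the set of gradients is a standard complexity measure in nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018). The quantity (2) is a Laplace transform version of the Gaussian small ball exponent. Its link with covering numbers is due to Kuelbs and Li (1993).

### 2.4 Conclusion

To our knowledge, no earlier result determines the black-box cost of (1) for a prescribed seminorm. What is needed is a way to turn a distant point of low risk into a point of low *regularized* risk without knowing $p$. We obtain one by keeping the two-sided condition of Do and Artières and changing the point that it protects.

## 3. Anchored Regularized Bundle Method

We write $R=P+Q$, where $P$ is convex and $Q$ is arbitrary. If no such splitting is available, take $P=0$.

### 3.1 Anchored Cutting Planes

Fix a point $\xi$, the *anchor*. All planes for $Q$ will pass through $(\xi,Q(\xi))$. At the iterate $w_t$, the slope $a_t$ is the gradient of $Q$ at a random point of the segment from $\xi$ to $w_t$. On average the plane then also passes through $(w_t,Q(w_t))$, which drives the gap down.

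Since $a_t$ is a true gradient, the plane overestimates $Q(w)$ by at most $2p(w-\xi)$. Hence all planes are almost valid at every point close to the anchor in the unknown seminorm. Such points can be very far from the anchor in Euclidean distance.

Sampling along a segment comes from J. Zhang et al. (2020). As in Davis et al. (2022), a small perturbation ensures differentiability.

**Algorithm 1** Anchor$(\xi,T)$

1. Set $w_1=0$ and $\eta=G/(\lambda T)$.
2. For $t=1,\dots,T$:
   - Evaluate $f(w_t)$, $P(w_t)$ and a subgradient $b_t\in\partial P(w_t)$.
   - Draw $\theta_t$ uniformly in $[0,1]$ and $\zeta_t$ uniformly in the ball of radius $\eta$ around $0$.
   - Query $a_t=\nabla Q(\xi+\theta_t(w_t-\xi)+\zeta_t)$, and set
   $$c_t(w)=P(w_t)+\langle b_t,w-w_t\rangle+Q(\xi)+\langle a_t,w-\xi\rangle .$$
   - Let $\tilde c_t$ be a convex combination of $\tilde c_{t-1}$ and $c_t$ that maximizes $m_t=\min_w\{\frac\lambda2\|w\|^2+\tilde c_t(w)\}$. For $t=1$, take $\tilde c_1=c_1$.
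   - Let $w_{t+1}$ attain this minimum.
3. Return the best point $\hat w$ among $w_1,\dots,w_T$, and the *center* $z=w_{T+1}$.

The aggregation step is the usual dual problem for two planes, a quadratic program in one variable. The constant $Q(\xi)$ does not affect the iterates and need not be evaluated. Each iteration therefore queries two points.

### 3.2 Limited Memory Algorithm

We draw each anchor by adding Gaussian noise to the previous center, and reduce the noise from stage to stage. In high dimension, anchors lie far outside the ball that contains the iterates.

**Algorithm 2** (inputs $\lambda,G,W,\varepsilon$)

1. Set $J=\lceil\log_2\kappa\rceil$, $\varepsilon_j=2^{J-j-1}\varepsilon$ and $z_0=0$.
2. For $j=1,\dots,J$:
   - Draw $\xi_j\sim N(z_{j-1},\sigma_j^2I)$ with $\sigma_j=\varepsilon_j/(4W)$.
   - Set $(\hat w_j,z_j)=\text{Anchor}(\xi_j,\lceil20G^2/\lambda\varepsilon_j\rceil)$.
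3. Return $\hat w_J$.

### 3.3 Variant with a Population of Centers

To adapt to every seminorm we keep several centers and discard near duplicates. Here $P=0$.

**Algorithm 3** (inputs $\lambda,G,\varepsilon,\delta$)

Set $r_j=2^{-j}G/\lambda$ and $\varepsilon_j=\lambda r_j^2/8$. Let $J\ge1$ be minimal with $\varepsilon_J\le\varepsilon$. For levels $\ell=1,2,\dots$ do the following, always recording the best $\hat w$ found.

1. Set $Z_0=\{0\}$ and $M=\lceil2e^{3\ell/2}\ln(J/\delta)\rceil$.
2. For $j=1,\dots,J$:
   - For each $z\in Z_{j-1}$, draw $M$ independent anchors from $N(z,r_{j-1}^2I/\ell)$.
   - Run Anchor$(\xi,320\cdot4^j)$ for each of these anchors $\xi$.
   - Let $Z_j$ be a maximal subset of the returned centers with pairwise distances greater than $r_j/2$.

## 4. Convergence Analysis

### 4.1 Assumptions

- **H1.** $P$ is convex. The Euclidean Lipschitz constants of $P$ and $Q$ have sum at most $G$.
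- **H2.** $Q$ is $p$-Lipschitz for a seminorm $p$, that is, $|Q(w)-Q(w')|\le p(w-w')$.

Under H1, the condition $0\in\lambda w^*+\partial R(w^*)$ gives $\|w^*\|\le G/\lambda$. Under H2, all Clarke subgradients of $Q$ lie in the symmetric compact convex set

$$K=\{a:\langle a,w\rangle\le p(w)\text{ for all }w\},$$

whose support function is $p$. We write $L=\max_{\|w\|=1}p(w)=\max_{a\in K}\|a\|$.

The upper bounds use values, and gradients where they exist. The lower bounds hold for randomized algorithms with any *local oracle*, whose answer depends only on the restriction of $R$ to an arbitrarily small neighborhood of the query. This includes derivatives of all orders.

### 4.2 Convergence to a Global Solution

The first lemma controls the objective value and the position of the center together.

**Lemma 1** *Under H1 and H2, for all fixed $\xi$ and $w$, the output of Algorithm 1 satisfies*

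$$\mathbb E\Big[f(\hat w)+\frac\lambda2\|z-w\|^2\Big]\le f(w)+2p(w-\xi)+\frac{10G^2}{\lambda T}.$$

**Proof** The point at which $a_t$ is queried has a density. By Rademacher's theorem, $a_t$ exists almost surely, and it lies in $K$. Hence

$$c_t(w)\le P(w)+Q(\xi)+p(w-\xi)\le R(w)+2p(w-\xi).$$

The same bound holds for the convex combination $\tilde c_T$. Since $\frac\lambda2\|w\|^2+\tilde c_t(w)=m_t+\frac\lambda2\|w-w_{t+1}\|^2$, we get

$$m_T+\frac\lambda2\|z-w\|^2\le f(w)+2p(w-\xi). \tag{3}$$

Next we bound $m_T$ from below. Let $v_t=\frac\lambda2\|w_t\|^2+c_t(w_t)$. All slopes have norm at most $G$, so $\lambda\|w_t\|\le G$. For $t\ge2$ and $\alpha\in[0,1]$, consider the quadratic $\frac\lambda2\|\cdot\|^2+(1-\alpha)\tilde c_{t-1}+\alpha c_t$. At $w_t$, its value is $(1-\alpha)m_{t-1}+\alpha v_t$ and its gradient is $\alpha(\lambda w_t+a_t+b_t)$. Therefore

$$m_t\ge(1-\alpha)m_{t-1}+\alpha v_t-2\alpha^2G^2/\lambda .$$

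This also holds for $t=1$ and $\alpha=1$. Use the conditional gradient weights $\alpha=2/(t+1)$ (see Bach, 2015), and multiply by $A_t=t(t+1)/2$. This gives $A_tm_t\ge A_{t-1}m_{t-1}+tv_t-4G^2/\lambda$, and so

$$m_T\ge\sum_{t=1}^T\frac{t}{A_T}v_t-\frac{8G^2}{\lambda T}. \tag{4}$$

Condition on the past. By Fubini's theorem, for almost every $\zeta_t$ the function $Q$ is differentiable at almost every point of the shifted segment. Integrating in $\theta_t$ gives

$$\mathbb E\langle a_t,w_t-\xi\rangle=\mathbb E[Q(w_t+\zeta_t)-Q(\xi+\zeta_t)]\ge Q(w_t)-Q(\xi)-2G\eta .$$

Thus $\mathbb Ev_t\ge\mathbb Ef(w_t)-2G\eta\ge\mathbb Ef(\hat w)-2G^2/(\lambda T)$. Take expectations in (4) and combine with (3). ∎

**Theorem 1** *Assume H1, H2, $\kappa\ge2$, $W>0$ and $W^2\ge\mathbb E\,p(g)^2$. Algorithm 2 performs at most $81\kappa$ iterations, and returns a global $\varepsilon$-solution with probability at least $\frac14\exp(-256W^2/\lambda\varepsilon)$.*

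**Proof** We have $\sum_{j=1}^J1/\varepsilon_j\le4/\varepsilon$. The number of iterations is thus at most $80\kappa+J\le81\kappa$.

Consider an ideal run, which draws $\xi_j$ from $N(w^*,\sigma_j^2I)$ and is otherwise unchanged. In this run, Lemma 1 gives

$$\mathbb E\Big[f(\hat w_j)-f^*+\frac\lambda2\|z_j-w^*\|^2\Big]\le2\sigma_jW+\frac{\varepsilon_j}2=\varepsilon_j .$$

Both $f(\hat w_j)-f^*$ and the distance term are non-negative. Since $\varepsilon_J=\varepsilon/2$, Markov's inequality shows that the ideal run succeeds with probability at least $1/2$. Also $\frac\lambda2\|z_0-w^*\|^2\le G^2/2\lambda\le\varepsilon_0$.

By the chain rule, the Kullback–Leibler divergence of the ideal run from the real one is

$$\Delta=\sum_{j=1}^J\frac{\mathbb E\|z_{j-1}-w^*\|^2}{2\sigma_j^2}\le\sum_{j=1}^J\frac{32W^2}{\lambda\varepsilon_j}\le\frac{128W^2}{\lambda\varepsilon},$$

where expectations refer to the ideal run. Let $\pi$ be the success probability of the real run. The data processing inequality, applied to the success event, gives $\Delta\ge\frac12\ln(1/\pi)-\ln2$. ∎

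We turn to the bound for a general seminorm. Three properties of $\Psi_p$ will be used:

$$\Psi_p\text{ is non-increasing},\qquad\Psi_p(x/c)\le c\,\Psi_p(x)\ \ (c\ge1),\qquad\Psi_p(x)\ge\tfrac12\ln(1+2L^2/x). \tag{5}$$

The second is Jensen's inequality. The third follows from $p(g)\ge|\langle a,g\rangle|$, with $a\in K$ of norm $L$.

The next two lemmas rest on classical Gaussian shift arguments (see Kuelbs and Li, 1993).

**Lemma 2** *Let $r,b>0$, $\|v\|\le r$ and $\ell\ge1+\Psi_p(b^2/r^2)$. Then $\Pr[p(rg/\sqrt\ell-v)\le b]\ge e^{-3\ell/2}$.*

**Proof** Put $\sigma=r/\sqrt\ell$, $x=b^2/r^2$ and $A=\{p\le b\}$. Since $A$ is symmetric,

$$\Pr[\sigma g\in v+A]=e^{-\|v\|^2/2\sigma^2}\,\mathbb E\big[\mathbf 1_{\sigma g\in A}\cosh(\langle v,g\rangle/\sigma)\big]\ge e^{-\ell/2}\Pr[p(g)^2\le\ell x].$$

Moreover $e^{1-\ell}\le e^{-\Psi_p(x)}\le\Pr[p(g)^2\le\ell x]+e^{-\ell}$. The last probability is therefore at least $e^{-\ell}$. ∎

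Let $H(u)$ be the least number of translates of $\{p\le u\}$ that cover the Euclidean unit ball. Let $N(K,u)$ be the least number of Euclidean balls of radius $u$ that cover $K$. The duality theorem of Artstein, Milman and Szarek (2004) provides universal constants $\alpha_0,\beta_0>0$ such that

$$N(K,u)\le H(\alpha_0u)^{\beta_0}\qquad\text{for all }u>0. \tag{6}$$

They state it for symmetric convex bodies in any dimension. It applies here after restriction to the span of $K$, since $p(w)$ depends only on the projection of $w$ on that span.

**Lemma 3** *A subset of $K$ with pairwise distances greater than $u$ has at most $\exp(C_1(1+\Psi_p(u^2)))$ points, where $C_1$ is universal.*

**Proof** Take points $v_i$ of the unit ball with $p(v_i-v_j)>2b$ for $i\ne j$. The sets $v_i+\{p\le b\}$ are disjoint. By Lemma 2 with $r=1$, there are at most $\exp(\frac32(1+\Psi_p(b^2)))$ of them. A maximal family yields a covering, so this number also bounds $H(2b)$.

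The subset in the statement has at most $N(K,u/2)$ points. Apply (6), take $b=\alpha_0u/4$, and use (5). ∎

**Theorem 2** *Assume H1 and H2 with $P=0$, and let $\kappa\ge8$ and $0<\delta\le1/3$. With probability at least $1-\delta$, Algorithm 3 has recorded a global $\varepsilon$-solution after*

$$C\,\kappa\,\ln(\kappa/\delta)\,\exp\big(C\,\Psi_p(\lambda\varepsilon)\big)$$

*oracle calls, where $C$ is universal.*

**Proof** Write $\Psi=\Psi_p(\lambda\varepsilon)$. Since $\kappa\ge8$ and $J$ is minimal, $\varepsilon_j\ge\varepsilon/4$ for all $j\le J$.

*Success.* Consider the level $\ell=\lceil1+8192\Psi\rceil$. We show inductively that, except with probability $j\delta/J$, the set $Z_j$ contains a point within $r_j$ of $w^*$. This holds for $j=0$.

Let $z\in Z_{j-1}$ be within $r_{j-1}$ of $w^*$, and put $b=\varepsilon_j/8$. Then

$$b^2/r_{j-1}^2=\lambda\varepsilon_j/2048\ge\lambda\varepsilon/8192 .$$

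By (5) and Lemma 2, each anchor drawn around $z$ satisfies $p(\xi-w^*)\le\varepsilon_j/8$ with probability at least $e^{-3\ell/2}$.

We have $320\cdot4^j=40G^2/\lambda\varepsilon_j$. For such an anchor, Lemma 1 and Markov's inequality show that with probability at least $1/2$ the output $(\hat w,z')$ satisfies

$$f(\hat w)-f^*+\frac\lambda2\|z'-w^*\|^2\le\varepsilon_j. \tag{7}$$

By the choice of $M$, some run satisfies (7) except with probability $\delta/J$. Its center is within $r_j/2$ of $w^*$. By maximality it is also within $r_j/2$ of a point of $Z_j$, which completes the induction. At stage $J$, inequality (7) gives a global $\varepsilon$-solution.

*Cost.* Every returned center $z'$ satisfies $-\lambda z'\in K$, because $-\lambda z'$ is a convex combination of gradients of $R$. The points of $-\lambda Z_j$ have pairwise distances greater than $\lambda r_j/2$, and $(\lambda r_j/2)^2=2\lambda\varepsilon_j\ge\lambda\varepsilon/2$. Lemma 3 and (5) give

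$$|Z_j|\le\exp(C_1(1+2\Psi))$$

at every level, however many anchors were drawn. Moreover $\sum_{j\le J}320\cdot4^j\le214\kappa$ and $J\le\kappa$. A level therefore costs at most $428\,\kappa M\exp(C_1(1+2\Psi))$ calls. Summing over the levels up to $\ell$ proves the claim. ∎

The runs within a stage can be executed in parallel. One level then takes $O(\kappa)$ sequential iterations, as in the convex case.

### 4.3 Optimality for Local and Global Solutions

We use the classical device of a hidden well. The regularizer forces every local solution into the well.

**Lemma 4** *Let $r=\sqrt2\rho$ and $\|v\|\le r$. Set $R(w)=-\max(0,\,3\varepsilon-p(w-v))$ and $A=\{w:p(w-v)\le3\varepsilon\}$. Then $R$ is $p$-Lipschitz, and every local $\varepsilon$-solution lies in $A$.*

*If $(p,v)$ is random and $\Pr[w\in A]\le\pi$ for every fixed $w$, an algorithm making $T$ calls finds a local $\varepsilon$-solution with probability at most $(T+1)\pi$.*

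**Proof** The Lipschitz property is clear. Let $w\notin A$, so that $f(w)=\frac\lambda2\|w\|^2$.

If $\|w\|\le r$, then $\|w-v\|\le2r<3\rho$ and $f(v)\le-2\varepsilon<f(w)-\varepsilon$. If $\|w\|>r$, move a distance $r$ towards the origin. Since $R\le0$, the new value is at most $\frac\lambda2(\|w\|-r)^2<f(w)-\varepsilon$. In both cases $w$ is not a local $\varepsilon$-solution.

Now fix the random seed of the algorithm and run it on the zero risk. Its $T$ queries and its output all avoid the closed set $A$, except with probability $(T+1)\pi$. When they do, the run on $R$ is identical, and it fails. ∎

Let $p$ be a seminorm on $\mathbb R^k$. Let $\mathcal F_D(p)$ consist of the risks on $\mathbb R^D$ that are Lipschitz for $w\mapsto p(U^\top w)$, for some $D\times k$ matrix $U$ with orthonormal columns. Let $T_{\rm glob}$ and $T_{\rm loc}$ be the least numbers of value and gradient calls that yield a global, respectively local, $\varepsilon$-solution with probability at least $2/3$ on every risk of $\mathcal F_D(p)$.

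**Theorem 3** *For every seminorm $p$ on $\mathbb R^k$ with $L^2\ge18\lambda\varepsilon$, and every $D\ge(k+2)^2$,*

$$\tfrac13\exp\big(\Psi_p(\lambda\varepsilon)/37\big)-1\ \le\ T_{\rm loc}\ \le\ T_{\rm glob}\ \le\ \exp\big(C'\,\Psi_p(\lambda\varepsilon)\big),$$

*where $C'$ is universal. The lower bound holds for every local oracle.*

**Proof** Write $\Psi=\Psi_p(\lambda\varepsilon)$, and note that composing $p$ with $U^\top$ does not change it. For the upper bound, apply Theorem 2 with $G=L$ and $\delta=1/3$. By (5), $\kappa\le e^{2\Psi}$ and $\Psi>1$, so the prefactor is absorbed in the exponential.

For the lower bound, choose a unit vector $e$ with $Le\in K$. With $r=\sqrt2\rho$, let

$$A_0=\{y\in\mathbb R^k:p(y-re)\le3\varepsilon\}.$$

We first show that $A_0$ is unlikely under an isotropic centered Gaussian of any variance $\sigma^2$. Put $u=r^2/8\sigma^2$. A point $y\in A_0$ satisfies $\langle e,y\rangle\ge r-3\varepsilon/L\ge r/2$, and hence

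$$\Pr[\sigma g\in A_0]\le e^{-u}.$$

Translating a symmetric convex set cannot increase its centered Gaussian measure (Anderson, 1955). Together with Markov's inequality, this gives

$$\Pr[\sigma g\in A_0]\le\Pr[p(g)\le3\varepsilon/\sigma]\le e^{9\varepsilon/\lambda\sigma^2-\Psi}=e^{36u-\Psi}.$$

The smaller of these two bounds is at most $e^{-\Psi/37}$.

Now take $U$ uniformly at random. For a unit vector $w$, the vector $U^\top w$ has density

$$\frac{\Gamma(D/2)}{\pi^{k/2}\Gamma((D-k)/2)}\,(1-\|y\|^2)_+^{(D-k-2)/2}\le\Big(\frac D{2\pi}\Big)^{k/2}e^{-(D-k-2)\|y\|^2/2}.$$

The right side is an isotropic Gaussian density multiplied by $(D/(D-k-2))^{k/2}\le(1+\frac1{k+1})^{k/2}<2$. By scaling, $\Pr[U^\top w\in A_0]\le2e^{-\Psi/37}$ for every $w\neq0$. Also $0\notin A_0$.

Apply Lemma 4 with the seminorm $p(U^\top\cdot)$ and $v=rUe$. It gives $2/3\le2(T+1)e^{-\Psi/37}$. ∎

If the seminorm is given to the solver, covering numbers replace $\Psi_p$. We call $p$ *ellipsoidal* if $p(w)^2=\sum_i\mu_i^2w_i^2$ in some orthonormal basis, with $\mu_1\ge\mu_2\ge\dots\ge0$. In that case

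$$\Psi_p(x)=\tfrac12\sum_i\ln(1+2\mu_i^2/x),\qquad\text{and we set}\quad V(u)=\prod_i\max(1,\mu_i/u). \tag{8}$$

**Proposition 1** *Let $p$ be a known seminorm on $\mathbb R^D$, and consider all $p$-Lipschitz risks.*

*(i) A local $\varepsilon$-solution with probability $2/3$ requires $\frac23H(5s)-1$ calls. A global one is found with $H(\alpha_0s)^{\beta_0}H(s/4)$ calls.*

*(ii) If $p$ is ellipsoidal, a global $\varepsilon$-solution is found with $V(s/3)^2$ calls.*

**Proof** (i) A maximal subset of the ball of radius $\sqrt2\rho$ with pairwise $p$-distances above $6\varepsilon$ has at least $H(3\sqrt2s)\ge H(5s)$ points. The wells around these points are disjoint. Choose one uniformly and apply Lemma 4.

For the upper bound, $w^*\in K/\lambda$. On this convex set $f$ is $2p$-Lipschitz, because the gradient of the regularizer lies in $K$. Cover $K/\lambda$ by $N(K,s)$ balls of radius $\rho$, and cover each ball by $H(s/4)$ translates of $\{p\le\varepsilon/4\}$. Evaluate $f$ at one point of $K/\lambda$ in each translate that meets it. One of these points is within $p$-distance $\varepsilon/2$ of $w^*$, and (6) bounds their number.

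(ii) Let $E$ be spanned by the coordinates with $\mu_i>s$. Projecting $w^*$ on $E$ increases $f$ by at most $\max_{u\ge0}(su-\lambda u^2/2)=\varepsilon/2$. It therefore suffices to search a maximal subset of $E\cap K/\lambda$ with pairwise $p$-distances above $\varepsilon/4$.

In the coordinates $\mu_iw_i$, the set $E\cap K/\lambda$ is an ellipsoid with semi-axes $\mu_i^2/\lambda>\varepsilon$. The balls of radius $\varepsilon/8$ around the chosen points are disjoint and lie in $9/8$ times this ellipsoid. Their number is at most $\prod_{\mu_i>s}9\mu_i^2/s^2\le V(s/3)^2$. ∎

Not knowing the orientation can be arbitrarily costly. Take $\mu_1=10s$ and $m$ further axes equal to $s/3$. Then 900 calls suffice when $p$ is known, whereas $\Psi_p(\lambda\varepsilon)$ grows linearly in $m$.

### 4.4 Lower Bound for Nearly Stationary Points

We finally consider the weakest of the three goals. The construction builds on Kornowski and Shamir (2022), who hide a descending channel at an apex that the algorithm cannot locate exactly. We give the channel steep walls shaped by $p$, so that each axis contributes a factor of order $\mu_i/s$. We also check that the regularizer creates no stationary point outside the channel.

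**Theorem 4** *Let $p$ be ellipsoidal, and suppose that $\mu_{k+1}\ge1600s$ for some $k\ge2$. Suppose that an algorithm, which may know $p$, makes $T$ calls to a local oracle and returns a nearly stationary point with probability at least $2/3$ on every $p$-Lipschitz risk. Then*

$$T\ge\frac1{96}\prod_{i=2}^k\frac{\mu_i}{400\,s}.$$

**Proof** Write $x=(y,t)\in\mathbb R^k\times\mathbb R$ for the first $k+1$ coordinates of $w/\rho$. We use risks $R(w)=50\varepsilon F(x)$. If $w$ is nearly stationary, there are $x'$ and $b\in\partial F(x')$ with

$$\|x'-x\|\le1,\qquad\|b+x'/50\|\le1/50. \tag{9}$$

Put $\nu_i=\mu_i/(100s)$, so that $\nu_i\ge16$ for $i\le k+1$. Let $q(y)=(\sum_{i\le k}\nu_i^2y_i^2)^{1/2}$.

*Step 1: the random instance.* Choose an integer $m\ge1$ with $2^m\ge12T$, and put $n=mT$ and $\tau=4^{-n}$. Draw independent uniform signs $\omega_1,\dots,\omega_n$. Define

$$t_0=0,\qquad t_j=t_{j-1}+2\omega_j4^{-j},\qquad I_j=[t_j-4^{-j},\,t_j+4^{-j}].$$

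These intervals are nested, and the two choices for $I_j$ inside $I_{j-1}$ are disjoint.

Let $h(t)=|t|$ outside $I_0$ and $h(t)=|t-t_n|$ on $I_n$. Let $h=4^{-j}$ at the endpoints of each $I_j$, and interpolate linearly in between. Then $h$ decreases to the left of $t_n$ and increases to its right, with absolute slopes in $[3/5,3]$. Outside $I_j$, the function $h$ depends only on $\omega_1,\dots,\omega_j$. Outside $I_n$ we have $h>\tau$.

Draw $e$ uniformly on the unit sphere of $\mathbb R^k$, independently of the signs. Define the seminorm $d(y)=\min_{\theta\in\mathbb R}q(y-\theta e)$, and set

$$F_0=h(t)+\|y\|,\qquad F_1=2F_0+d(y)-3\langle e,y\rangle-\tau,\qquad F=\min(F_0,F_1).$$

Increments satisfy

$$|\Delta F|\le6|\Delta t|+5\|\Delta y\|+q(\Delta y)\le2\Big(\sum_{i\le k+1}\nu_i^2(\Delta x_i)^2\Big)^{1/2}.$$

Since $\varepsilon/\rho=s$, the risk $R$ is $p$-Lipschitz.

*Step 2: all subgradients of $F$ have norm at least $3/5$.* By the sum and minimum rules (Clarke, 1990), each subgradient has the form

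$$\big((1+\beta)v+\beta(a-3e),\ (1+\beta)\gamma\big),$$

with $v\in\partial\|\cdot\|(y)$, $a\in\partial d(y)$, $\gamma\in\partial h(t)$ and $\beta\in[0,1]$. Here $\beta=1$ if $F_1<F_0$. Note that $\langle a,e\rangle=0$ and $\langle a,y\rangle=d(y)$. There are three cases.

- If $t\ne t_n$, then $|\gamma|\ge3/5$.
- If $t=t_n$ and $F_1<F_0$, the first block has inner product at most $2-3=-1$ with $e$.
- If $t=t_n$ and $F_1\ge F_0$, then $\|y\|+d(y)-3\langle e,y\rangle\ge\tau>0$, so $y\ne0$. The inner product of the first block with $y$ equals $\|y\|+\beta(\|y\|+d(y)-3\langle e,y\rangle)\ge\|y\|$.

*Step 3: a successful output has $\langle e,y\rangle>0$.* Step 2 and (9) give $\|x'\|\ge29$. Suppose that $F_0(x')<F_1(x')$. Then $b\in\partial F_0(x')$, so $\langle b,x'\rangle\ge-3$ and

$$\langle b+x'/50,x'\rangle\ge\|x'\|^2/50-3>\|x'\|/50 .$$

This contradicts (9). Hence $F_1(x')\le F_0(x')$. Writing $y'$ for the first block of $x'$, we get

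$$3\langle e,y'\rangle\ge F_0(x')-\tau\ge\|x'\|-2\ge27 .$$

It follows that $\langle e,y\rangle\ge8$.

*Step 4: the channel is narrow.* Say that $y$ *detects* $e$ if $3\langle e,y\rangle>\|y\|+d(y)$. The vector $0$ detects nothing, and by homogeneity we may assume $\|y\|=1$. Detection implies $d(y)<2$. So $y=\theta e+u$ with $q(u)<2$, which gives $\|u\|<1/8$ and $|\theta|>7/8$.

The segment from $0$ to any detected $e$ therefore lies in $[-\frac87,\frac87]\,y+\{q\le\frac{16}7\}$. Since $q(y)\le\nu_1$, this set is covered by at most $2\nu_1$ translates of $\{q\le4\}$. Comparing its volume with that of the unit ball, a fixed $y$ detects $e$ with probability at most

$$\pi_0=2\nu_1\prod_{i=1}^k\frac4{\nu_i}=8\prod_{i=2}^k\frac{400s}{\mu_i}.$$

*Step 5: conclusion.* Fix the seed of the algorithm and run it with $F_0$ in place of $F$. This run is independent of $e$.

Suppose that the $t$-coordinates of the first $i-1$ queries avoid $I_{(i-1)m}$. This event, and on it the $i$-th query, are determined by the first $(i-1)m$ signs. Given these signs, $I_{im}$ is uniform among $2^m$ disjoint intervals. So the $i$-th query meets it with probability at most $2^{-m}$. By induction, all queries avoid $I_n$ except with probability $T2^{-m}\le1/12$.

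Except with probability $T\pi_0$, no query detects $e$. When both events hold, $F_1>F_0$ near every query, and the run on $F$ is identical to the run on $F_0$. The output of the latter has $\langle e,y\rangle>0$ with probability at most $1/2$. Step 3 now gives

$$\tfrac23\le\tfrac1{12}+T\pi_0+\tfrac12,$$

that is, $T\ge1/(12\pi_0)$. ∎

For any ellipsoidal seminorm with $\mu_1\ge s$, Theorem 4 implies

$$T+1\ \ge\ \frac{\lambda\varepsilon}{\mu_1^2}\,V(1600s). \tag{10}$$

To see this, let $k+1$ be the number of axes of size at least $1600s$. If there are fewer than three, the right side is at most 1. Otherwise apply the theorem.

Compare (10) with Proposition 1(ii). Up to the factor $\lambda\varepsilon/\mu_1^2$ and a constant rescaling of $\varepsilon$, near stationarity costs at least the square root of exhaustive global search.

## 5. Application to Learning Problems

### 5.1 Linear Models and Transductive SVMs

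Let $Q(w)=\frac1n\sum_i\phi_i(\langle x_i,w\rangle)$ with arbitrary $\gamma$-Lipschitz losses, and let $\Sigma=\frac1n\sum_ix_ix_i^\top$. This covers the ramp loss and the transductive SVM. By the Cauchy–Schwarz inequality, H2 holds with $p(w)=\gamma(w^\top\Sigma w)^{1/2}$. Algorithm 3 therefore finds a global solution in

$$\tilde O(\kappa)\,\det\Big(I+\frac{2\gamma^2}{\lambda\varepsilon}\Sigma\Big)^{O(1)}$$

calls, without access to the data or to $\Sigma$. For fixed $k$ and $\gamma$ and bounded data, this is polynomial in $1/\lambda\varepsilon$ whenever the eigenvalues beyond the $k$-th sum to $O(\lambda\varepsilon)$. Exact low rank is not needed.

Table 1 follows from Theorems 2 and 4 by summing the terms in (8). In each row, global minimization, local minimization and near stationarity have exponents of the same order, whether or not $p$ is known.

| Squared axes $\mu_i^2$ of $p$ | Logarithm of the complexity of all three goals |
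|---|---|
| $k\ge3$ values equal to 1, the others 0 | $\Theta(k\ln(1/\lambda\varepsilon))$ |
| $e^{-i}$ | $\Theta(\ln^2(1/\lambda\varepsilon))$ |
| $i^{-a}$ with fixed $a>1$ | $\Theta((\lambda\varepsilon)^{-1/a})$ |

*Table 1: Worst case over all $p$-Lipschitz risks and all dimensions, as $\lambda\varepsilon\to0$.*

### 5.2 Large Margin Training with Hidden States

Consider a chain model with $S$ hidden states and scores linear in $w$. The loss-augmented maximum is convex, and we take it as $P$. The remaining term is

$$Q(w)=-\frac1n\sum_{i=1}^n\max_h\frac1{n_i}\sum_{t=1}^{n_i}\langle w,\varphi_{it}(h_{t-1},h_t)\rangle,$$

where $n_i$ is the length of example $i$, $h$ ranges over the state sequences compatible with its label, and $\|\varphi_{it}\|\le1$.

H2 holds with $p(w)$ equal to the corresponding average of $\max_{u,u'}|\langle w,\varphi_{it}(u,u')\rangle|$. A centered Gaussian $X$ of variance at most 1 satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$, so Jensen's inequality gives $\mathbb E\,p(g)^2\le4\ln(\sqrt2S^2)$. By Theorem 1, $O(1)\cdot(2S)^{O(1/\lambda\varepsilon)}$ restarts of Algorithm 2 reach a global solution with constant probability. This number does not depend on the dimension, the sample size or the sequence lengths.

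### 5.3 Discussion

The exponent of Theorem 1 has the right order even for near stationarity. With $k+1$ non-zero axes, all equal to $1600s$, we may take $W^2=1600^2(k+1)\lambda\varepsilon$, while Theorem 4 requires $4^{k-1}/96$ calls. In particular, no black-box method reaches nearly stationary points in $\mathrm{poly}(1/\lambda\varepsilon)$ calls on all risks with $W\le1$. Hence the gap rate of Do and Artières (2012) cannot be turned into a general rate of that kind, by their method or by any other.

Our lower bounds concern whole Lipschitz classes. They do not say that a particular model, such as the transductive SVM, is equally hard. The constants in the upper bounds are large, and we have run no experiments.

## 6. Conclusion

We introduced cutting planes that pass through a random anchor, and showed that they turn the regularized bundle method into a global method for Lipschitz risks. For every seminorm with unknown orientation in high dimension, and for small enough $\varepsilon$, the quantity $\Psi_p(\lambda\varepsilon)$ determines the oracle complexity of both global and local minimization up to a polynomial. For the ellipsoidal geometries of Table 1, it determines that of near stationarity as well.

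Two questions remain open. The first is whether the bound of Theorem 2 can be attained for every seminorm with a constant number of stored vectors. The second is the complexity of near stationarity for seminorms that are not ellipsoidal.
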